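# On the Uniqueness of the Equilibrium in Base Station Sharing Games: A Proof by Exchange

Claude

*Autonomous unpublished manuscript*

### Abstract

Perlaza, Belmega, Lasaulce and Debbah stated that the base station (BS) sharing game has a unique Nash equilibrium (NE), given by water-filling. This fails for some channel realizations, but it is known to hold with probability one, by an argument based on graphs and dimension counting. We give a shorter, elementary proof. Exchanging the equilibria obtained at two values of one channel gain shows that the equilibrium signal to interference plus noise ratio (SINR) of that link is monotone in the gain. It is therefore unique for all but countably many values of the gain, and the SINRs determine the powers. The proof applies to positive gains that are independent and atomless, or that have a joint density. It also gives almost sure uniqueness for arbitrary compact convex strategy sets that do not depend on the gains.

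## I. Introduction

We study $K$ transmitters that reach a network through $S$ base stations on disjoint frequency bands. Each transmitter maximizes its own spectral efficiency. It either picks one BS (BS selection) or divides its power among all of them (BS sharing).

In [1], the authors show that both games have an exact potential. Their central result on BS sharing [1, Prop. 12] is that the water-filling profile is the only NE. Their proof treats the potential as strictly concave. However, the potential depends on the $KS$ transmit powers only through the $S$ received powers, so it is in general not strictly concave. Uniqueness can indeed fail for particular gains (Remark 1). Since the gains in [1] are random, the correct form of the result is uniqueness with probability one.

In [2], Mertikopoulos, Belmega, Moustakas and Lasaulce point out this gap and establish almost sure uniqueness (see also [3]). They represent a power profile by a multigraph and multiply the water-filling conditions around a cycle, which shows that an equilibrium graph is almost surely a forest. They deduce that equilibria lie on faces of dimension at most $S-1$. Finally, they argue that such a face is in general position with respect to the directions along which the potential is constant. In [4], the theorem is quoted from [2], and a simpler proof is mentioned for two players and two channels only. In [5], a concise proof of the analogous result for linear Fisher markets is given, again by excluding cycles. In [6], Cox proves a general uniqueness lemma for random objectives on manifolds, in which derivatives with respect to the random parameter separate the candidate optimizers. That lemma is close in spirit to our approach, but we do not use it.

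Here, we prove the theorem for all $K$ and $S$ by varying one gain at a time. The graphs, cycle identities, faces and general position argument are replaced by the identity
$$(1+tr)(1+t'r')-(1+tr')(1+t'r)=(t'-t)(r'-r).$$
The only measure-theoretic tool is Fubini's theorem. The uniqueness step ignores the shape of the power constraints, so it also covers, for example, spectral masks.

The underlying devices are classical. Adding two optimality inequalities is the basic step of monotone comparative statics [7]. Isolating an optimum by varying one random coefficient at a time is the idea of the isolation lemma [8]. Our contribution is to observe that these devices apply directly to the SINR of a single link, and that this suffices. We know of no earlier proof of the theorem along these lines.

The main result is Prop. 6, and its proof uses only Sec. II and Sec. IV-A. For completeness, Sec. III and Sec. IV-B give short standard proofs of the accompanying results of [1] on BS selection and on convergence. We do not discuss the non-atomic and mixed extensions or the simulations of [1].

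## II. System Model

*Notation:* We write $\mathcal K=\{1,\dots,K\}$, $\mathcal S=\{1,\dots,S\}$ and $[x]^+=\max(0,x)$. The $s$-th unit vector of $\mathbb R^S$ is $\boldsymbol e_s$. Logarithms are natural. Base 2, used in [1], multiplies all utilities by a constant and gives the same equilibria.

BS $s$ has bandwidth fraction $w_s=B_s/B>0$ and noise power $\sigma_s^2>0$. Transmitter $k$ has power budget $p_{k,\max}>0$ and sends power $p_{k,s}\geqslant 0$ to BS $s$ over a channel with gain $g_{k,s}>0$. Its strategy is $\boldsymbol p_k=(p_{k,1},\dots,p_{k,S})\in\mathcal P_k$. A profile is $\boldsymbol p=(\boldsymbol p_k,\boldsymbol p_{-k})\in\mathcal P=\mathcal P_1\times\dots\times\mathcal P_K$.

The total received power at BS $s$, the noise plus interference seen there by transmitter $k$, and the corresponding SINR are
$$\zeta_s=\sigma_s^2+\sum_{j\in\mathcal K}p_{j,s}g_{j,s},\qquad \zeta_{k,s}=\sigma_s^2+\sum_{j\neq k}p_{j,s}g_{j,s},\qquad \gamma_{k,s}=\frac{p_{k,s}g_{k,s}}{\zeta_{k,s}}. \tag{1}$$
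The utility of transmitter $k$ is
$$u_k(\boldsymbol p)=\sum_{s\in\mathcal S}w_s\log(1+\gamma_{k,s}). \tag{2}$$

*Definition 1 (Nash Equilibrium):* A profile $\boldsymbol p\in\mathcal P$ is a (pure) NE if $u_k(\boldsymbol p)\geqslant u_k(\boldsymbol q_k,\boldsymbol p_{-k})$ for every $k\in\mathcal K$ and every $\boldsymbol q_k\in\mathcal P_k$.

As in [1], let
$$\phi(\boldsymbol p)=\sum_{s\in\mathcal S}w_s\log\zeta_s. \tag{3}$$
Since $1+\gamma_{k,s}=\zeta_s/\zeta_{k,s}$, the difference $\phi-u_k=\sum_s w_s\log\zeta_{k,s}$ does not depend on $\boldsymbol p_k$. Thus, for any strategy sets, $\phi$ is an exact potential in the sense of [9]. In particular, every maximizer of $\phi$ on $\mathcal P$ is an NE.

*Definition 2 (Continuous Fading):* The random vector $\boldsymbol g=(g_{k,s})\in(0,\infty)^{KS}$ has continuous fading if its entries are independent and have no atoms, or if it has a joint density.

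The Rayleigh model of [1], in which $g_{k,s}=|h_{k,s}|^2$ with independent complex Gaussian $h_{k,s}$, is a special case. Under continuous fading, Fubini's theorem gives the following property.

**(F)** If a Borel set of gain vectors meets every line parallel to the $g_{k,s}$-axis in a countable set, for some fixed $(k,s)$, then it has probability zero.

## III. Base Station Selection Games

In the selection game $\mathcal G_1$, the strategy sets are $\mathcal P_k=\{x\boldsymbol e_s: 0\leqslant x\leqslant p_{k,\max},\ s\in\mathcal S\}$. The utility $u_k(x\boldsymbol e_s,\boldsymbol p_{-k})$ is strictly increasing in $x$. Hence every best response uses full power, and it suffices to consider the $S^K$ full-power profiles.

*Proposition 3 ([1]):* In $\mathcal G_1$, every sequence of strict unilateral improvements among full-power profiles is finite, and it can be continued until it reaches an NE. If these profiles have distinct potentials, there are at most $S^{K-1}$ NE.

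*Proof:* Each improvement raises $\phi$, so no profile is visited twice. A profile that admits no improvement is an NE. If two NE agree for players $1,\dots,K-1$, then player $K$ best responds in both, so they have the same potential. With distinct potentials, an NE is therefore determined by the first $K-1$ choices. ∎

Several NE can occur. Take $K=S=2$ with equal bandwidths, noise powers, budgets and gains. In both profiles that put the players on different BSs, switching strictly lowers the utility. This remains true for nearby gains, so under Rayleigh fading there are two NE with positive probability.

## IV. Base Station Sharing Games

In the sharing game $\mathcal G_2$, the strategy sets are
$$\mathcal P_k=\Big\{\boldsymbol p_k\in\mathbb R_+^S:\ \sum_{s\in\mathcal S}p_{k,s}\leqslant p_{k,\max}\Big\}.$$

### A. Existence and Uniqueness of the NE

We start with the standard description of the equilibria (compare [2]).

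*Proposition 4:* For any positive gains and any profile $\boldsymbol p$ of $\mathcal G_2$, the following are equivalent:

(a) $\boldsymbol p$ is an NE.

(b) There are constants $\beta_k>0$ such that, for all $k$ and $s$,
$$p_{k,s}=\left[\frac{w_s}{\beta_k}-\frac{\zeta_{k,s}}{g_{k,s}}\right]^+\qquad\text{and}\qquad\sum_{s\in\mathcal S}p_{k,s}=p_{k,\max}. \tag{4}$$

(c) $\boldsymbol p$ maximizes $\phi$ on $\mathcal P$.

*Proof:* Let $m_{k,s}=\partial u_k/\partial p_{k,s}=w_sg_{k,s}/\zeta_s>0$, evaluated at $\boldsymbol p$. Since $p_{k,s}+\zeta_{k,s}/g_{k,s}=w_s/m_{k,s}$, the first equation in (4) says exactly that $m_{k,s}\leqslant\beta_k$, with equality if $p_{k,s}>0$.

(a)⇒(b). At an NE, player $k$ spends its whole budget, and only on BSs with the largest $m_{k,s}$. Otherwise, it would gain by adding or moving a little power. Take $\beta_k=\max_s m_{k,s}$.

(b)⇒(c). For any $\boldsymbol q\in\mathcal P$, the inequality $\log x\leqslant x-1$ gives
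$$\phi(\boldsymbol q)-\phi(\boldsymbol p)\leqslant\sum_s w_s\frac{\zeta_s(\boldsymbol q)-\zeta_s(\boldsymbol p)}{\zeta_s(\boldsymbol p)}=\sum_k\sum_s m_{k,s}(q_{k,s}-p_{k,s}). \tag{5}$$
By (b), the $k$-th inner sum is at most $\beta_k\big(\sum_s q_{k,s}-p_{k,\max}\big)\leqslant0$.

(c)⇒(a). This holds because $\phi$ is an exact potential. ∎

The next proposition is the core of the proof.

*Proposition 5:* Let $\mathcal P\subset\mathbb R_+^{KS}$ be any nonempty compact set that does not depend on the gains. Under continuous fading, $\phi$ almost surely has exactly one maximizer on $\mathcal P$.

*Proof:* A maximizer exists by compactness.

*1) Exchange.* Fix a link $(k,s)$ and all the gains except $t=g_{k,s}$. Put $r(\boldsymbol p)=p_{k,s}/\zeta_{k,s}$, so that $\gamma_{k,s}=t\,r(\boldsymbol p)$. Since $\zeta_s=\zeta_{k,s}(1+\gamma_{k,s})$, the potential has the form
$$\phi_t(\boldsymbol p)=w_s\log\big(1+t\,r(\boldsymbol p)\big)+\psi(\boldsymbol p),$$
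where neither $r$ nor $\psi$ depends on $t$.

Let $\boldsymbol p$ maximize $\phi_t$ and let $\boldsymbol p'$ maximize $\phi_{t'}$. Write $r=r(\boldsymbol p)$ and $r'=r(\boldsymbol p')$. In the inequality
$$\phi_t(\boldsymbol p)+\phi_{t'}(\boldsymbol p')\geqslant\phi_t(\boldsymbol p')+\phi_{t'}(\boldsymbol p),$$
the $\psi$ terms cancel. What remains is $(1+tr)(1+t'r')\geqslant(1+tr')(1+t'r)$, that is,
$$(t'-t)(r'-r)\geqslant0. \tag{6}$$

*2) The SINRs are almost surely unique.* Call $t$ exceptional if two maximizers of $\phi_t$ have different values of $r$, and choose a rational number strictly between these two values. By (6), a larger exceptional $t$ receives a strictly larger rational. Hence there are only countably many exceptional $t$.

Let $E_{k,s}$ be the set of gain vectors for which two maximizers have different $\gamma_{k,s}$. It is a Borel set, because for each $n$ the gain vectors for which two maximizers differ in $\gamma_{k,s}$ by at least $1/n$ form a closed subset of $(0,\infty)^{KS}$, by continuity and the compactness of $\mathcal P$. By (F), $E_{k,s}$ has probability zero. There are finitely many links, so almost surely all maximizers have the same SINRs on all links.

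*3) The SINRs determine the powers.* By (1),
$$\frac{\gamma_{k,s}}{1+\gamma_{k,s}}=\frac{p_{k,s}g_{k,s}}{\zeta_s},\qquad\text{and hence}\qquad\sum_{k\in\mathcal K}\frac{\gamma_{k,s}}{1+\gamma_{k,s}}=1-\frac{\sigma_s^2}{\zeta_s}.$$
As $\sigma_s^2>0$, the second equation determines $\zeta_s$. The first then determines every $p_{k,s}$. ∎

*Proposition 6 (Main Result):* Fix any $K,S\geqslant1$ and any positive bandwidths, noise powers and budgets. Under continuous fading, and in particular in the model of [1], the game $\mathcal G_2$ almost surely has exactly one NE. This NE is the unique solution of the water-filling equations (4).

*Proof:* By Prop. 4, the NE, the solutions of (4) and the maximizers of $\phi$ are the same profiles. By Prop. 5, there is almost surely exactly one. ∎

*Remark 1:* The words "almost surely" cannot be removed, as is already known [4, Prop. 9]. Take $K=S=2$ with equal bandwidths, equal noise powers, and all gains and budgets equal to 1. For every $a\in[0,1]$, the profile $\boldsymbol p_1=(a,1-a)$, $\boldsymbol p_2=(1-a,a)$ spends both budgets and makes all the $m_{k,s}$ equal. It is therefore an NE.

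*Remark 2:* The NE remains almost surely unique if each $\mathcal P_k$ is any nonempty compact convex subset of $\mathbb R_+^S$ that does not depend on the gains. Indeed, at an NE $\boldsymbol p$, the derivative of $u_k$ along the segment from $\boldsymbol p_k$ to $\boldsymbol q_k$ is nonpositive. This derivative is the $k$-th inner sum in (5). So the NE are again exactly the maximizers of $\phi$, and Prop. 5 applies.

### B. Determination of the NE

In the sharing algorithm of [1], players $1,\dots,K$ take turns replacing their strategy by a best response, which is computed by water-filling. We include the usual convergence argument for this iterative water-filling procedure (see [10]).

*Proposition 7:* If $\mathcal G_2$ has a unique NE $\boldsymbol p^*$, then round-robin best responses converge to $\boldsymbol p^*$ from every initial profile. Under continuous fading, this holds almost surely.

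*Proof:* The utility $u_k$ is continuous, and it is strictly concave in $\boldsymbol p_k$ on the compact convex set $\mathcal P_k$. So the best response is unique and continuous in $\boldsymbol p_{-k}$. Let $T$ be the continuous map that performs one full round. Every actual change of strategy strictly raises $\phi$. Hence $\phi(T\boldsymbol p)\geqslant\phi(\boldsymbol p)$, with equality only if $\boldsymbol p$ is an NE.

Let $\bar{\boldsymbol p}$ be a limit point of $T^n\boldsymbol p$. The sequence $\phi(T^n\boldsymbol p)$ is nondecreasing, and by continuity its limit equals both $\phi(\bar{\boldsymbol p})$ and $\phi(T\bar{\boldsymbol p})$. Thus $\bar{\boldsymbol p}=\boldsymbol p^*$, and compactness gives $T^n\boldsymbol p\to\boldsymbol p^*$. The profiles within each round also converge, since each single update is continuous and fixes $\boldsymbol p^*$. ∎

## V. Concluding Remarks

Under continuous fading, uniqueness in the BS sharing game follows from the exchange inequality (6) and the fact that the SINRs determine the powers. Inequality (6) holds for all positive gains and has a direct interpretation: when one gain increases and the others stay fixed, the equilibrium ratio $p_{k,s}/\zeta_{k,s}$ on that link cannot decrease.

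The proof also locates the difference between the two games. By Prop. 5, the potential almost surely has one maximizer in both. Only the sharing game has convex strategy sets, which force every NE to be that maximizer. Unlike the graph method of [2], our argument does not describe which links are active at equilibrium, and the uniqueness theorem does not need that information.

## References

[1] S. M. Perlaza, E. V. Belmega, S. Lasaulce, and M. Debbah, "On the base station selection and base station sharing in self-configuring networks," arXiv preprint, Aug. 2009.

[2] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce, "Dynamic power allocation games in parallel multiple access channels," arXiv:1011.5610, 2010.

[3] P. Mertikopoulos, E. V. Belmega, A. L. Moustakas, and S. Lasaulce, "Distributed learning policies for power allocation in multiple access channels," arXiv:1103.3541, 2011.

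[4] S. M. Perlaza, S. Lasaulce, and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," arXiv:1112.1895, 2011.

[5] Y. Kolumbus, M. Levy, and N. Nisan, "Asynchronous proportional response dynamics in markets with adversarial scheduling," arXiv:2307.04108, 2023.

[6] G. Cox, "Almost sure uniqueness of a global minimum without convexity," arXiv:1803.02415, 2018.

[7] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[8] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[9] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

[10] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Transactions on Information Theory*, vol. 50, 2004.
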